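# Paying for the Step Size: Evaluation Lower Bounds for Forward-Tracking and Approximately Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Fridovich-Keil and Recht gave two line searches for gradient descent. One keeps every step within a constant factor of the largest Armijo step, and the other keeps it within a constant factor of the exact line search step. On smooth, strongly convex objectives with condition number $\kappa$, both use $O(\log\kappa)$ function evaluations per step after the first. We determine how far these counts can be reduced by searches that evaluate the objective on the current search line and have unlimited memory. For a fixed approximation factor and any number of steps $k$, the first guarantee has optimal worst-case cost $k(\log_2\log\kappa+O(1))$. The lower bound holds in dimension $k+2$, even with randomization and gradients at trial points. For deterministic searches that use function values, the second guarantee has optimal cost $k(\log_\varphi\log\kappa+O(1))$, already in dimension three, where $\varphi$ is the golden ratio. We also show that the two original algorithms can spend order $\log\kappa$ evaluations on every step after the first, although this factor disappears from their worst-case cost of reaching a given accuracy.

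## 1. Introduction

Let $f$ be $m$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/m$. At a nonoptimal point $x$ there are two natural targets for the step size. The exact step $t_*$ minimizes $f(x-t\nabla f(x))$. The largest Armijo step $t_a$ is the largest $t$ satisfying the condition of [1],

$$f(x-t\nabla f(x))\le f(x)-\frac t2\|\nabla f(x)\|^2. \tag{1}$$

For a parameter $\beta\in(0,1)$, the forward-tracking (FT) and approximately exact (AE) line searches of Fridovich-Keil and Recht [4, Invariants 1 and 5] guarantee, respectively,

$$\beta t_a\le t\le t_a, \tag{A}$$

$$\beta^2t_*\le t\le t_*. \tag{E}$$

Their Theorems 4 and 7 bound the cost of $k$ steps by $O(k\log\kappa)$ evaluations, plus a term for the initial step size. We ask how much of this cost is forced by the guarantees.

### 1.1. Warm starts

Adaptive backtracking gives up these guarantees and averages about two evaluations per step, because its costs telescope [11], [4, Theorem 22]. FT and AE also start from the previous step size, so one might hope to amortize their costs in the same way. Later analyses of AE [5] and of two-way Armijo search [14] retain a logarithmic bound per step.

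A lower bound for one search cannot settle this question. In dimension one, for example, a step in $[\beta^2t_*,\beta t_*]$ leaves the distance to the minimizer known up to a constant factor. For fixed $\beta$, guarantee (E) can then be maintained with $O(1)$ evaluations in each later step. A lower bound for $k$ steps needs one objective on which the searches stay hard while the iterates converge.

### 1.2. Searching on a logarithmic scale

Oliveira and Takahashi [12] showed that bisecting the logarithm of the step size makes Armijo search doubly logarithmic. They obtained faster asymptotic rates by interpolation on sufficiently smooth functions. Jin, Jiang, and Mokhtari [7] bound the average cost of a similar bisection along a BFGS run. Our matching upper bounds use this known change of scale.

### 1.3. Convexity

Kiefer [8] proved that Fibonacci search is minimax optimal for unimodal functions. His lower bound does not cover the smaller class of smooth, strongly convex functions, whose values carry information beyond their order. Orseau and Hutter [13] exploit convexity to speed up line search in practice. We show that for deterministic searches under (E), it saves only a bounded number of evaluations per step in the worst case.

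### 1.4. Contribution

We prove lower bounds for (A) and (E) that hold for every number of steps. For fixed $\beta$, they match the upper bounds to within an additive constant per step. To our knowledge, no superconstant lower bound on the amortized cost of either guarantee was known. Since $1/\log_2\varphi\approx1.44$, guarantee (E) is asymptotically 44% more expensive than (A) for deterministic searches that use function values.

The construction for (A) builds on the smoothed maxima of affine functions used in oracle complexity [10], [6]. We add a feedback mechanism that keeps the objective hard for arbitrarily many steps, whichever admissible steps are taken. The construction for (E) realizes Kiefer's recursion with convex functions and embeds a sequence of such functions in one objective on $\mathbb R^3$. Building a convex function around a prescribed trajectory is in the spirit of Bolte and Pauwels [3]. Here we must also bound the condition number and hide the future of the trajectory.

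## 2. Line search algorithms

A *line search* chooses $t_j$ in the iteration $x_{j+1}=x_j-t_j\nabla f(x_j)$. It knows $m$, $L$, $\beta$ and the whole history, and it receives $x_j$, $f(x_j)$ and $\nabla f(x_j)$ for free. An *evaluation* returns $f(x_j-t\nabla f(x_j))$ for a real $t$ of its choice. The search *maintains* (A) or (E) if, on every objective with parameters $m$ and $L$, all its steps satisfy that guarantee with probability one.

FT and AE [4, Algorithms 1 and 2] begin step $j$ with the trial $t_{j-1}/\beta$, where $t_{-1}=T_0$ is supplied by the user.

- FT divides the trial by $\beta$ while (1) holds strictly, and then multiplies it by $\beta$ while (1) fails.
- AE divides the trial by $\beta$ while the value keeps falling, with $f(x_j)$ as the first reference value. It then multiplies the trial by $\beta$ until the value rises.

Both accept their last trial. We compare them with two classical methods applied to $\log t$.

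**Algorithm 1: Logarithmic Bisection**

```
a ← 1/L,  c ← 1/m
while a < βc do
    t ← √(ac)
    if t satisfies (1) then a ← t else c ← t
end
return a
```

**Algorithm 2: Logarithmic Golden Section**

```
[a, c] ← [log(1/L), log(1/m)]
while c − a > 2 log(1/β) do
    shrink [a, c] by one golden section step for z ↦ f(x − exp(z)∇f(x))
end
return exp(a)
```

Knowledge of $m$ and $L$ affects only lower-order terms. After the first step, the target is within a factor $\kappa/\beta^2$ of the previous step $t$. Doubling and then bisecting the index $i$ in the trials $t\beta^{\pm2^i}$, as in unbounded search [2], gives a bracket of logarithmic length $O(\log\kappa)$. For fixed $\beta$ this takes $O(\log\log\log\kappa)$ tests, where a test for (E) compares the values at a trial and at $\beta$ times that trial.

## 3. Theoretical results

The proofs are in Section 5. Throughout, $c$ and $C$ are positive absolute constants, $\varphi=(1+\sqrt5)/2$, $\beta\in(0,1)$, $\kappa\ge\beta^{-2}$, $k\ge1$, and

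$$n=\frac{\log\kappa}{\log(2/\beta)}.$$

**Proposition 1** *Algorithm 1 maintains (A) with at most $\lceil\log_2\log_{1/\beta}\kappa\rceil$ evaluations per step. Algorithm 2 maintains (E) with at most $1+\lceil\log_\varphi\log_{1/\beta}\kappa\rceil$ evaluations per step.*

### 3.1. Forward-tracking line search

**Theorem 2** *For every possibly randomized line search that maintains (A), there are an $m$-strongly convex objective on $\mathbb R^{k+2}$ with $L$-Lipschitz gradient and a starting point for which the first $k$ steps use at least*

$$k(\log_2n-C)$$

*evaluations in expectation. This holds even if each evaluation also returns the gradient at the trial point.*

Solving for $\beta$ shows that a constant budget can guarantee only a polynomially small fraction of $t_a$.

**Corollary 3** *If a line search maintains (A) and uses at most $bk$ expected evaluations in its first $k$ steps on every such objective, then $\beta\le2\kappa^{-2^{-b-C}}$.*

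### 3.2. Approximately exact line search

**Theorem 4** *For every deterministic line search that maintains (E) using function values at trial points, there are an $m$-strongly convex objective on $\mathbb R^3$ with $L$-Lipschitz gradient and a starting point for which each of the first $k$ steps uses at least*

$$\log_\varphi n-C$$

*evaluations.*

For $\beta\le1/2$, Theorems 2 and 4 match Proposition 1 up to an absolute constant per step. For larger $\beta$ the gap depends only on $\beta$.

### 3.3. The original algorithms

For fixed $\beta$, the order $k\log\kappa$ in [4] is attained.

**Theorem 5** *Let $\kappa\ge(2/\beta)^C$ and $T_0>0$. For each of FT and AE, there are an $m$-strongly convex objective with $L$-Lipschitz gradient and a starting point for which each of the steps $1,\dots,k-1$ uses at least $c\log_{1/\beta}\kappa$ evaluations.*

A high average cost is possible only when the run beats its worst-case convergence rate.

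**Theorem 6** *Run FT or AE on an $m$-strongly convex objective with $L$-Lipschitz gradient. Let $\Delta_j=f(x_j)-f_*$, suppose $\Delta_k>0$, and put $S=\frac\kappa k\log(2\Delta_0/\Delta_k)$. The first $k$ steps use at most*

$$k\,(8+2\log_{1/\beta}S)+|\log_{1/\beta}(LT_0)|+3$$

*evaluations. For fixed $\beta$, reaching an optimality gap $\epsilon<\Delta_0$ therefore takes $O(\kappa\log(2\Delta_0/\epsilon)+|\log(LT_0)|)$ evaluations.*

This removes the factor $\log\kappa$ obtained by multiplying the two bounds in Theorem 4 or Theorem 7 of [4].

## 4. Scope of the results

The lower bounds are asymptotic in $\kappa$ and their constants are large, so they do not predict performance on typical data. They cover evaluations on the current search line only. We do not determine the cost of (A) in fixed dimension, the cost of (E) in dimension two, or the cost of (E) for randomized searches.

## 5. Appendix

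This section proves the results of Section 3. Notation introduced for a construction is local to that construction.

### 5.1. Preliminaries

Norms are Euclidean, and $(\cdot)_+=\max(\cdot,0)$. Multiplying $f$ by a positive constant divides $t_a$ and $t_*$ by that constant. It therefore suffices to construct objectives with condition number at most $\kappa$. The lower bounds in Theorems 2 and 4 are trivial when $n$ is bounded, so we may assume that $\kappa$ exceeds any fixed power of $2/\beta$.

**Lemma 7** *Both $t_a$ and $t_*$ lie in $[1/L,1/m]$.*

**Proof** Let $g=\nabla f(x)$. For $t\ge0$, the derivative of $f(x-tg)$ lies between $(mt-1)\|g\|^2$ and $(Lt-1)\|g\|^2$. This locates $t_*$, and integrating it locates $t_a$. ■

**Proof** [of Proposition 1] By convexity, (1) holds for $t>0$ exactly when $t\le t_a$. Each test in Algorithm 1 thus halves the logarithmic length of an interval containing $t_a$. The function searched by Algorithm 2 is strictly unimodal, so $r+1$ evaluations shrink an interval containing $\log t_*$ by the factor $\varphi^r$. Both intervals start with logarithmic length $\log\kappa$. ■

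**Lemma 8** *Let $\ell_i$ be finitely many affine functions with gradients $a_i$, and set*

$$M(x)=\min_z\Big\{\max_i\big(\ell_i(z)+\tfrac14\|a_i\|^2\big)+\|z-x\|^2\Big\}.$$

*Then $M$ is convex with $2$-Lipschitz gradient. If $\ell_j(x)-\ell_i(x)\ge\frac14\|a_i-a_j\|^2$ for all $i$, then $M(x)=\ell_j(x)$ and $\nabla M(x)=a_j$.*

**Proof** The function $M$ is a Moreau envelope [9], so it is convex with $2$-Lipschitz gradient $2(x-z)$, where $z$ is the minimizer. The hypothesis says that index $j$ attains the maximum at $z=x-a_j/2$. This $z$ is therefore the minimizer, and substitution gives both formulas. ■

### 5.2. Forward-tracking line search

We arrange that, shortly after leaving an iterate, the objective decreases at almost exactly half its initial rate. The Armijo condition is then nearly an equality, so a very shallow wall can determine $t_a$ while barely affecting the next gradient.

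For $a>0$, define the wall

$$W_a(y)=\begin{cases}0,&y\le a,\\ \frac32(y-a)^2,&a\le y\le2a,\\ 3ay-\frac92a^2,&2a\le y\le3a,\\ \frac12y^2,&y\ge3a.\end{cases}$$

It is convex with $3$-Lipschitz derivative, and

$$(y-a)_+\le W_a'(y)\le3(y-a)_+,\qquad W_{\sigma a}(\sigma y)=\sigma^2W_a(y).$$

Let $Q=\lfloor\kappa^{1/115}\rfloor$, which we may assume is at least $1000/\beta$. Set

$$T=Q^{38},\quad U=Q^7,\quad\delta=U/T,\quad\gamma=Q^{-40},\quad\mu=2Q/T^2,\quad m_0=T^{-3}.$$

Divide the indices $0,1,2,\dots$ into consecutive blocks of length $Q$. Call the last index of each block *pacing* and the others *hidden*. Put $\sigma_j=(1-1/T)^{\lfloor j/Q\rfloor}$. For $x=(s,y_0,\dots,y_k)$ and $0\le j\le k$, define

$$\ell_j(x)=c_j+\sigma_j(s-\alpha_jy_j),$$

where $c_0=0$ and

- for hidden $j$, $\alpha_j=1$ and $c_{j+1}=c_j-\sigma_j^2$;
- for pacing $j$, $\alpha_j=\sqrt{1+2\delta}$ and $c_{j+1}=c_j+T\sigma_j^2$.

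Define the *lag* $u_j(s)=s/(T\sigma_j)-T$. The gap between consecutive pieces at $y=0$ is

$$G_j(s)=\ell_j(s,0)-\ell_{j+1}(s,0)=\begin{cases}\sigma_j^2,&j\text{ hidden},\\ \sigma_j^2u_j(s),&j\text{ pacing}.\end{cases}$$

Say that $\ell_j$ *dominates* at $x$ if $\ell_j(x)-\ell_i(x)\ge\max(\sigma_i,\sigma_j)^2$ for all $i\ne j$. This implies the hypothesis of Lemma 8.

Given $\tau_j\in[Q^{20},Q^{21}/2]$ for each hidden $j<k$, let

$$f(x)=M(x)+\frac{m_0}2s^2+\frac\mu2\|y\|^2+\gamma\sum_{j<k\text{ hidden}}W_{\sigma_j\tau_j}(y_j). \tag{2}$$

This function is $m_0$-strongly convex with $3$-Lipschitz gradient, and $3/m_0=3Q^{114}\le\kappa$. Start at $y=0$, with $s$ chosen so that $u_0(s)=U$.

**Lemma 9** *Along any run on (2) satisfying (A), the following hold for every $j<k$, where $u$ is the lag $u_j$ at $x_j$.*

1. *The piece $\ell_j$ dominates at $x_j$.*
2. *If $j$ is hidden, then $\tau_j<t_a<2\tau_j$.*
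3. *If $j$ is pacing, then $u/(2\delta)<t_a<2u/\delta$.*

*In particular, the coordinates $y_i$ with $i>j$ vanish on the $j$th search line.*

**Proof** At $x_0$ all gaps satisfy $G_i\ge\sigma_i^2$, so $\ell_0$ dominates. Suppose that statement 1 holds through index $j$ and that statements 2 and 3 hold before $j$. Then $y_i=0$ at $x_j$ for $i\ge j$, and the gradient at $x_j$ has no $y_i$ component for $i>j$. We prove statements 2 and 3 at $j$, and statement 1 at $j+1$.

*The lag stays bounded.* While the lag lies in $[0,T]$, we have $0\le m_0s\le2\sigma_i/T$. A step $t$ at index $i$ then lowers $s$ by $\hat t\sigma_i$, where $t\le\hat t\le(1+2/T)t$.

A hidden step lowers the lag by $\hat t/T$, so the hidden steps of one block lower it by at most $2Q^{22}/T\le1/2$. A pacing step replaces a lag $u$ by

$$u'=\frac{u+1-\hat t/T}{1-1/T}. \tag{3}$$

By statement 3 and (A), $\beta u/(2U)\le\hat t/T\le3u/U$. Hence

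$$u+1-3u/U\le u'\le u+2-\beta u/(2U).$$

Both bounds increase with $u$. By induction, the lag lies in $[U/6,4U/\beta]$ at the start of each block, and in $[U/7,4U/\beta]$ at every iterate through $x_j$. The steps taken so far consequently satisfy

$$Q^{19}\le t_i\le Q^{21}\ \ (i\text{ hidden}),\qquad T/Q\le t_i\le QT\ \ (i\text{ pacing}). \tag{4}$$

*Old coordinates contribute little to the gradient.* Step $i$ sets $y_i=\alpha_i\sigma_it_i$. A later step $t\le QT$ subtracts $t(\mu y_i+\gamma W'_{\sigma_i\tau_i}(y_i))$, with no wall term if $i$ is pacing. Let $v_i=(y_i-\sigma_i\tau_i)_+$ for hidden $i$, and $v_i=0$ otherwise. Since $t(\mu+3\gamma)\le1$, the new values satisfy

$$0\le y_i'\le(1-\mu t)y_i,\qquad v_i'\le(1-\gamma t)v_i,\qquad y_i'-v_i'\ge(1-\mu t)(y_i-v_i). \tag{5}$$

Measure $y_i$ and $v_i$ in units of the current scale $\sigma$. They start at most $2QT$ and $Q^{21}$, respectively, and never increase. By (4) and (5), each later pacing step multiplies them by at most $1-1/T$ and $1-Q^{-3}/2$. At most $Q$ coordinates have undergone any given number of later pacing steps. Summing geometric series gives, at $x_j$,

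$$\|y\|^2\le4Q^3T^3\sigma_j^2,\qquad\|v\|^2\le2Q^{46}\sigma_j^2.$$

The part $r$ of $\nabla f(x_j)$ in the coordinates $y_0,\dots,y_{j-1}$ therefore obeys

$$\|r\|^2\le(\mu\|y\|+3\gamma\|v\|)^2\le25Q^5\sigma_j^2/T. \tag{6}$$

*The next piece dominates.* Let $\bar t=2\tau_j$ if $j$ is hidden and $\bar t=2u/\delta$ if $j$ is pacing, so that $\bar t\le QT$. Consider $(s,y)=x_j-t\nabla f(x_j)$ for any $t\in[Q^{19},\bar t\,]$. The lag updates above give $Q^6\le u_{j+1}(s)\le Q^8$.

For $l\ge j+1$ we have $u_l(s)\ge u_{j+1}(s)\ge1$, and so $G_l(s)\ge\sigma_l^2$. Thus $\ell_{j+1}-\ell_i\ge\sigma_{j+1}^2$ for all $i>j+1$.

For $i\le j$ we have

$$\ell_{j+1}-\ell_i=\alpha_i\sigma_iy_i-\sum_{l=i}^jG_l(s). \tag{7}$$

Say that a block has *age* $d$ if it lies $d$ blocks before the block containing $j+1$. At its pacing index, the lag function takes the value

$$(1-1/T)^d(T+u_{j+1}(s))-T\le Q^8-\tfrac12\min(d,T).$$

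A block of age $d$ and scale $\sigma$ that meets $[i,j]$ thus contributes at most $\sigma^2(2Q^8-\frac12\min(d,T))$ to the sum in (7). The positive contributions total at most $8Q^{16}\sigma_i^2$. There are two cases.

1. The block of $i$ has age at least $Q^{19}$. Its own contribution is then at most $-Q^{19}\sigma_i^2/4$, and $y_i\ge0$.
2. The block of $i$ has age less than $Q^{19}$. The steps after $i$, counting $t$ as step $j$, then sum to at most $2Q^{20}T\le1/(2\mu)$. Since $y_i-v_i$ started at least $Q^{19}\sigma_i$, (5) gives $y_i\ge Q^{19}\sigma_i/2$.

In both cases (7) is at least $(Q^{19}/4-8Q^{16})\sigma_i^2\ge\sigma_i^2$. So $\ell_{j+1}$ dominates for every $t\in[Q^{19},\bar t\,]$.

*Locating the Armijo step.* Now let $s$ be the coordinate of $x_j$, and write $\sigma=\sigma_j$. The gradient $g=\nabla f(x_j)$ has components $g_s=\sigma+m_0s$, $-\alpha_j\sigma$, and $r$. For $t\in[Q^{19},\bar t\,]$, the change in $f$ from $x_j$ to $x_j-tg$ has four parts:

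- $-G_j(s)-t\sigma_{j+1}g_s$, from $M$;
- $-tm_0sg_s+\frac12m_0t^2g_s^2$, from the quadratic in $s$;
- $\frac12\mu\alpha_j^2\sigma^2t^2$ from $y_j$, plus $\gamma\sigma^2W_{\tau_j}(t)$ if $j$ is hidden;
- a quantity in $[-t\|r\|^2,0]$, from the old coordinates.

Use (6) together with $m_0s\le2\sigma/T$ and $\mu t\le2Q^2/T$. We obtain

$$\frac{f(x_j-tg)-f(x_j)+\frac t2\|g\|^2}{\sigma^2}=tE(t)+\begin{cases}-1+\gamma W_{\tau_j}(t),&j\text{ hidden},\\-u+\delta t,&j\text{ pacing},\end{cases}$$

where $|E(t)|\le Q^6/T=\delta/Q$.

For hidden $j$ we have $|tE(t)|\le Q^{-11}$, $W_{\tau_j}(\tau_j)=0$ and $\gamma W_{\tau_j}(2\tau_j)\ge3/2$. The expression is thus negative at $\tau_j$ and positive at $2\tau_j$. For pacing $j$ it is negative at $u/(2\delta)$ and positive at $2u/\delta$. This proves statements 2 and 3. Finally, (A) puts $t_j$ in $[Q^{19},\bar t\,]$, so $\ell_{j+1}$ dominates at $x_{j+1}$. ■

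**Proof** [of Theorem 2] Let $N=\lfloor\log Q/\log(3/\beta)\rfloor$, so that $N\ge cn$. Draw the $\tau_j$ independently and uniformly from the candidates

$$Q^{20}(3/\beta)^i,\qquad 0\le i<N.$$

There are finitely many resulting objectives, so for almost every random seed the search satisfies (A) on all of them. Fix such a seed, a hidden index $j$, and all $\tau_i$ with $i\ne j$.

By Lemma 9, $y_j=0$ on all earlier search lines and at $x_j$. Nothing observed before the evaluations of step $j$ therefore depends on $\tau_j$. An evaluation at $t$ in step $j$, with its gradient, depends on $\tau_j$ only through $W_{\tau_j}(t)$ and $W'_{\tau_j}(t)$. All candidates $\tau\ge t$ give one common answer, and so do all candidates $\tau\le t/3$. At most one candidate lies in between.

The accepted step lies in $(\beta\tau_j,2\tau_j)$, and these intervals are disjoint for distinct candidates. The search can thus stop only when a single candidate is consistent with its answers. By induction on $r$, it stops within $r$ evaluations for at most $2^{r+1}-1$ candidates. With $R=\lfloor\log_2N\rfloor$, its mean number of evaluations in step $j$ is at least

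$$\sum_{r=0}^{R-1}\Big(1-\frac{2^{r+1}}N\Big)\ge\log_2N-3.$$

At least $k(1-1/Q)$ of the first $k$ indices are hidden, so the mean total is at least $k(\log_2N-4)$. Some choice of the $\tau_j$ attains this bound in expectation over the seed. ■

### 5.3. Approximately exact line search

Let $Q=\kappa^{1/20}$, which we may assume is at least $100$. Let $\mathcal H$ be the class of convex functions $h:\mathbb R\to\mathbb R$ with $1$-Lipschitz derivative such that

$$h(0)=0,\qquad|h'|\le1,\qquad h(t)\ge|t|-2Q,$$

and such that the minimizer $t(h)$ of $h(t)+t^2/(2Q^2)$ lies in $(4/\beta^2,Q)$.

**Lemma 10** *Let $B=\log_2(2/\beta)$, and let $r\ge0$ be an integer with $C_1B\varphi^r\le\log_2Q$, where $C_1$ is a sufficiently large absolute constant. Suppose a deterministic procedure queries values of $h$ and returns a point of $[\beta^2t(h),t(h)]$ for every $h\in\mathcal H$. Then it makes more than $r$ queries on some $h\in\mathcal H$.*

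**Proof** In this proof the *length* of an interval $(a,z)$ is $\log_2(z/a)$, and midpoints are taken on the same scale. A *bracket* is an interval $(a,z)$ of length at least $3$, and its *core* is $[2a,z/2]$. A convex function $h$ *fits* the bracket with curvature $\delta$ if it is constant on the core and $h''\ge\delta$ almost everywhere on the rest of the bracket.

*Refinement.* Suppose $h$ fits $(a,z)$ with curvature $\delta$. Take a bracket $(a',z')$ inside the core and any point $b\in(a,z)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the core and $0$ outside $(a,z)$, with $|\chi'|\le C/a$ and $|\chi''|\le C/a^2$. Put

$$w(t)=\tfrac12\operatorname{dist}(t,[2a',z'/2])^2,\qquad D=\chi\cdot(w-w(b)).$$

Then $|D''|\le C_0(z/a)^2$ for an absolute constant $C_0\ge1$. Let $\delta'=\delta(a/z)^2/C_0$.

The function $h+\delta'D$ is convex, because $D''\ge0$ on the old core and $\delta'|D''|\le\delta$ on the rest of the old bracket. It fits $(a',z')$ with curvature $\delta'$. It agrees with $h$ at $b$ and outside $(a,z)$. So we can move to any bracket in the core without changing past answers, provided the old bracket contains at most one queried point.

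*The adversary.* Put $\lambda_i=15B\varphi^i-3$ for $i\ge-1$, so that $\lambda_i=\lambda_{i-1}+\lambda_{i-2}+3$. With $i$ queries remaining, the current function fits a bracket of one of two types:

- Type I has length $\lambda_i$ and contains no queried point.
- Type II has length $2\lambda_{i-1}+2$, and its only queried point is its midpoint.

Start with the type I bracket $(a_0,z_0)$, where $a_0=4/\beta^2$ and $z_0=2^{\lambda_r}a_0$. The initial function is $C^1$ and equals $-t$ for $t\le a_0$. Its second derivative is $1/a_0$ on $(a_0,2a_0)$, is $2/z_0$ on $(z_0/2,z_0)$, and vanishes elsewhere. It fits with curvature $1/z_0$.

When a query $q$ arrives with $i\ge1$ queries remaining, we first refine and then answer with the refined function.

1. In type II, one open half of the core avoids $q$. It is a type I bracket of length $\lambda_{i-1}$.
2. In type I, if the core contains an open interval of length $\lambda_{i-1}$ that avoids $q$, we take that interval.
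3. Otherwise $q$ cuts the core into two parts, each longer than $\lambda_i-2-\lambda_{i-1}=\lambda_{i-2}+1$. We take the type II bracket centered at $q$.

If the procedure stops early, we add dummy queries. After $r$ queries, the core contains an open interval of length $\lambda_{-1}$ with no queried point. Refining to a bracket of length $3$ at either end of this interval gives two functions $h^-$ and $h^+$ consistent with all answers.

*Membership in $\mathcal H$.* The lengths of all brackets used sum to $O(B\varphi^r)$. For $C_1$ large enough, we thus have $z_0\le Q$, and the final curvature is at least $1/Q$. Each refinement raises $h''$ by at most $\delta$, and $\delta'\le\delta/64$, so $h''\le1/a_0+2/z_0\le1$ throughout. The slopes outside $(a_0,z_0)$ remain $-1$ and $1$, which gives $|h'|\le1$ and $h(t)\ge|t|-2Q$.

At the left endpoint $a$ of a final bracket we have $h'(a)\le-a/Q<-a/Q^2$, while $h'>0$ at its right endpoint. Hence $t(h^\pm)$ lies in the final bracket of $h^\pm$, and $h^\pm\in\mathcal H$.

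Finally, $t(h^+)/t(h^-)>2^{\lambda_{-1}-6}\ge\beta^{-2}$. No output is valid for both functions, so the procedure cannot have stopped within $r$ queries. ■

The next lemma places any sequence of these problems along one trajectory.

**Lemma 11** *To each sequence $(h_j,t_j)_{j<k}$ in $\mathcal H\times[4,Q]$ one can assign a $Q^{-10}$-strongly convex function $f$ on $\mathbb R^3$ with $Q^{10}$-Lipschitz gradient, with the following properties. Let $x_0=0$ and $x_{j+1}=x_j-t_j\nabla f(x_j)$. For every $j<k$:*

1. *$x_j$, $f(x_j)$ and $\nabla f(x_j)$ depend only on $(h_i,t_i)_{i<j}$.*
2. *For every real $t$, the value $f(x_j-t\nabla f(x_j))$ depends only on $(h_i,t_i)_{i<j}$, on $t$, and on the number $h_j(t)$.*
3. *The exact step at $x_j$ is $t(h_j)$.*

**Proof** *Construction.* Put $\varepsilon=Q^{-8}$, $m_0=Q^{-10}$ and $\sigma_j=Q^{-3j}$. Fix a unit vector $p_0$, and let $x_0=0$ and $P_0(x)=-\langle p_0,x\rangle+\frac{m_0}2\|x\|^2$.

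Given $x_j$, $p_j$ and $P_j$, choose by a fixed rule a unit vector $q_j$ orthogonal to $p_j$ and, if $j\ge1$, to $p_{j-1}$. Write $f_j=P_j(x_j)$ and $\xi_j(x)=\langle p_j,x-x_j\rangle/\sigma_j$. Define

$$\theta_j=-Q^3\big(\varepsilon h_j'(t_j)+m_0t_j\big),\qquad x_{j+1}=x_j+t_j\sigma_jp_j,\qquad p_{j+1}=\theta_jp_j+\sqrt{1-\theta_j^2}\,q_j,$$

$$P_{j+1}(x)=f_j-2\sigma_j^2+\varepsilon\sigma_j^2h_j(\xi_j(x))+\frac{m_0}2\|x-x_j\|^2-\sigma_{j+1}\sqrt{1-\theta_j^2}\,\langle q_j,x-x_j\rangle.$$

Here $|\theta_j|\le2Q^{-5}$. These definitions give $f_{j+1}\le f_j-\sigma_j^2$, and $\|x_i-x_j\|\le2Q\sigma_j$ for $i\ge j$. They also give

$$\nabla P_i(x)=m_0(x-x_i)-\sigma_ip_i+e_i(x),\qquad e_i(x_i)=0,\qquad\|e_i(x)\|\le2Q^{-5}\sigma_i, \tag{8}$$

and consequently

$$\|\nabla P_i(x)-m_0(x-x_j)\|\le\tfrac32\sigma_i+2Q^{-9}\sigma_j\qquad(i\ge j). \tag{9}$$

We join the pieces with a smoothed maximum. Let $\psi(z)=(z+1)^2/4$ for $|z|\le1$ and $\psi(z)=z_+$ otherwise. For $w>0$, put

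$$J(a,b,w)=b+w\psi(z),\qquad z=(a-b)/w.$$

The function $J$ is jointly convex, with nonnegative partial derivatives $\psi'(z)$, $1-\psi'(z)$ and $(1-z^2)_+/4$. It lies between $\max(a,b)$ and $\max(a,b)+w/4$, and it equals $\max(a,b)$ when $|a-b|\ge w$. Define

$$w_j(x)=Q^{-6}\sigma_j\sqrt{\sigma_j^2+\|x-x_j\|^2},\qquad F_k=P_k,\qquad F_j=J(P_j,F_{j+1},w_j),\qquad f=F_0.$$

Subtracting the same number from $a$ and $b$ subtracts it from $J$. Each $w_j$ and each $P_j-\frac{m_0}2\|\cdot\|^2$ is convex, so $f$ is $m_0$-strongly convex.

*Later pieces are invisible.* We claim that

$$F_{j+1}=P_{j+1}\ \text{ near every point of the line }x_j+\mathbb Rp_j. \tag{10}$$

This is immediate if $j+1=k$. Otherwise let $x=x_j+t\sigma_jp_j$ and $d=|t-t_j|$, and write $\tilde P_i=P_i-\frac{m_0}2\|\cdot-x_{j+1}\|^2$. Since $h_j(t)-h_j(t_j)\ge d-4Q$,

$$\tilde P_{j+1}(x)=f_{j+1}+\sigma_j^2\big[\varepsilon(h_j(t)-h_j(t_j))+m_0t_j(t-t_j)\big]\ge f_{j+1}+Q^{-8}\sigma_j^2(d/2-4Q).$$

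On the other hand, for every $i\ge j+2$,

$$\tilde P_i(x)\le f_{j+1}-Q^{-6}\sigma_j^2+2Q^{-9}(1+d)\sigma_j^2.$$

For $i=j+2$ this follows from $q_{j+1}\perp p_j$ and $|h_{j+1}(\xi)|\le|\xi|$. For $i\ge j+3$, (9) shows that $\tilde P_i$ is $2\sigma_{j+3}$-Lipschitz, and we use $\tilde P_i(x_i)\le f_{j+1}-\sigma_{j+1}^2$ and $\|x-x_i\|\le(1+d)\sigma_j$.

Also $\sum_{i>j}w_i(x)\le2Q^{-9}(1+d)\sigma_j^2$. Together these bounds give

$$\frac{P_{j+1}(x)-F_{j+2}(x)-w_{j+1}(x)}{\sigma_j^2}\ge Q^{-6}-4Q^{-7}-4Q^{-9}+d\Big(\frac{Q^{-8}}2-4Q^{-9}\Big)>0,$$

which proves (10).

*Earlier pieces switch off.* We have $P_j(x_j)-P_{j+1}(x_j)=2\sigma_j^2$. For $\|x-x_j\|\le2Q\sigma_j$, (8) and (9) give

$$\big|P_j(x)-P_{j+1}(x)-\sigma_j^2(2-\xi_j(x))\big|\le6Q^{-2}\sigma_j^2,\qquad w_j(x)\le3Q^{-5}\sigma_j^2.$$

Since $F_{j+1}\ge P_{j+1}$, it follows that

$$P_j(x)<F_{j+1}(x)-w_j(x)\quad\text{if }\|x-x_j\|\le2Q\sigma_j\text{ and }\xi_j(x)\ge3. \tag{11}$$

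Near such points $F_j=F_{j+1}$. The region in (11) contains the ball of radius $\sigma_j$ about $x_{j+1}$. That ball contains every later segment $\{x_i+t\sigma_ip_i:0\le t\le Q\}$.

Thus $f=F_j$ near the $j$th segment. By (10) and the gap $2\sigma_j^2$ at $x_j$, we have $f=P_j$ near $x_j$, so $\nabla f(x_j)=-\sigma_jp_j$. The points $x_j$ are therefore the gradient descent iterates, and property 1 holds.

By (10), the restriction of $f$ to the whole $j$th line is computed from $P_0,\dots,P_j$, from $w_0,\dots,w_j$, and from

$$P_{j+1}(x_j+t\sigma_jp_j)=f_j-2\sigma_j^2+\varepsilon\sigma_j^2\Big(h_j(t)+\frac{t^2}{2Q^2}\Big).$$

This proves property 2. By (11), $f$ equals this expression for $4\le t\le Q$. Property 3 follows by convexity.

*Smoothness.* Fix $x$, and let $R=\|x-x_k\|$. Let $\Lambda_j$ be the local Lipschitz constant of $\nabla F_j$ at $x$, and put $z_j=(P_j-F_{j+1})/w_j$. Each $\nabla P_j$ is $1$-Lipschitz. If $|z_j(x)|>1$, then $\Lambda_j\le\max(1,\Lambda_{j+1})$.

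Suppose $|z_j(x)|\le1$. We have

$$\nabla F_j=\psi'(z_j)\nabla P_j+(1-\psi'(z_j))\nabla F_{j+1}+\tfrac14(1-z_j^2)_+\nabla w_j.$$

Iterating this identity and using (9) gives $\|\nabla P_j-\nabla F_{j+1}\|\le5\sigma_j$. Moreover $\|\nabla w_j\|\le\sigma_j$ and $\|\nabla^2w_j\|\le\sigma_j^2/w_j$, and hence $\|\nabla z_j(x)\|\le6\sigma_j/w_j(x)$. The three coefficients are $\frac12$-Lipschitz in $z_j$, so

$$\Lambda_j\le\max(1,\Lambda_{j+1})+19\sigma_j^2/w_j(x).$$

By (11), this case requires $\|x-x_{j+1}\|>\sigma_j$, and hence $\sigma_j\le2R$. Since $R\le\|x-x_j\|+2Q\sigma_j$, we also have $w_j(x)\ge Q^{-7}\sigma_jR/3$. Summing over the indices in this case gives

$$\Lambda_0\le1+57Q^7\sum_{j:\,\sigma_j\le2R}\frac{\sigma_j}R\le1+171Q^7\le Q^{10}.$$

The bound holds at every $x$, so it holds globally. ■

**Proof** [of Theorem 4] Take the largest $r$ allowed in Lemma 10, so that $r\ge\log_\varphi n-C$. Suppose $(h_i,t_i)_{i<j}$ have been chosen so that, on every objective of Lemma 11 with this prefix, the search takes the steps $t_0,\dots,t_{j-1}$ and makes more than $r$ evaluations in each.

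By properties 1 and 2, step $j$ of the search is a deterministic procedure that queries values of $h_j$, regardless of how the sequence is completed. By property 3 and (E), its output lies in $[\beta^2t(h_j),t(h_j)]\subset[4,Q]$ for every $h_j\in\mathcal H$. Lemma 10 supplies an $h_j$ on which it makes more than $r$ queries. Let $t_j$ be its output on that function, and continue until $j=k$. ■

### 5.4. The original algorithms

In FT and AE, each evaluation follows one multiplication or division of the trial by $\beta$. If FT divides more than once in a step, it multiplies at most once. If AE divides more than twice, it multiplies exactly twice. So one of the two operations occurs at most twice, and the number $N_j$ of evaluations in step $j$ satisfies

$$|\log_{1/\beta}(t_j/t_{j-1})|\le N_j\le|\log_{1/\beta}(t_j/t_{j-1})|+4. \tag{12}$$

**Proof** [of Theorem 5] For FT, use (2) with $\tau_j=Q^{20}$ for even $j$ and $\tau_j=Q^{21}/2$ for odd $j$. By Lemma 9 and (4), consecutive steps differ by a factor of at least $\beta Q/4$.

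For AE, use Lemma 11, with each $t_j$ chosen in turn to be the output of AE. Let $h_j$ alternate between the initial functions in the proof of Lemma 10 for the brackets $(4/\beta^2,32/\beta^2)$ and $(Q/8,Q)$. Consecutive steps then differ by a factor of at least $\beta^4Q/256$.

For $\kappa\ge(2/\beta)^C$, each factor is at least $\sqrt Q\ge\kappa^c$, for the corresponding $Q$. The first inequality in (12) completes the proof. ■

**Proof** [of Theorem 6] Write $g_j=\nabla f(x_j)$. Both guarantees imply

$$f(x_{j+1})\le f(x_j)-\frac m2t_j^2\|g_j\|^2.$$

Under (A), this follows from (1) and $t_j\le1/m$. Under (E), it follows from strong convexity at $x_{j+1}$ and $\langle g_{j+1},g_j\rangle\ge0$.

Let $\Phi_j=\Delta_j+\frac m2\|x_j-x_*\|^2$. Strong convexity gives $\Delta_j\le\Phi_j\le2\Delta_j$ and $\langle g_j,x_j-x_*\rangle\ge\Phi_j$. Expanding $\|x_{j+1}-x_*\|^2$, we obtain

$$\Phi_{j+1}\le\Phi_j-mt_j\langle g_j,x_j-x_*\rangle\le(1-mt_j)\Phi_j.$$

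Hence $\sum_{j<k}Lt_j\le\kappa\log(2\Delta_0/\Delta_k)=kS$.

Put $a_j=2+\log_{1/\beta}(Lt_j)$, which is nonnegative for $j\ge0$ by Lemma 7. Jensen's inequality gives $\sum_{j<k}a_j\le k(2+\log_{1/\beta}S)$. By (12), the total number of evaluations, including $f(x_0)$, is at most

$$1+4k+|a_{-1}|+2\sum_{j=0}^{k-1}a_j,$$

which proves the first claim.

For the second claim, apply this bound to the last $k$ with $\Delta_k>\epsilon$, if that $k$ is positive. We have $S\ge\beta^2$, $\log S\le S$ and $kS\le\kappa\log(2\Delta_0/\epsilon)$, so those steps cost $O(\kappa\log(2\Delta_0/\epsilon)+|\log(LT_0)|)$. By (12) and Lemma 7, the one remaining step costs $O(1+\log\kappa+|\log(LT_0)|)$. ■
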